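# On arcs of stationary points and the quasimonotone complementarity problem

Claude

*Autonomous unpublished manuscript*

Let $S$ be a closed convex cone in $\mathbb C^n$ or $\mathbb R^n$, let $g$ be continuous on $S$, and let $e$ be an interior point of the polar cone. It is known that some closed connected set of stationary points of $g$ on the truncations $D_r(e)=\{x\in S:\operatorname{re}(e,x)\le r\}$ contains a stationary point for every $r\ge0$. Nanda and Nanda proved that this set is unique and arcwise connected when $g$ is strictly monotone. We prove that if $g$ is merely quasimonotone, then for almost every $e$ there is a least such set. Unless the origin already solves the complementarity problem, it is a simple arc from the origin to a solution or to infinity. No $e$ is exceptional if $g$ is strictly quasimonotone. For almost every $e$ the compact subarcs have finite $p$-variation for all $p>2$. Examples in the plane show that any null set of directions can be exceptional, that continuity of $g$ alone is not enough, and that $p=2$ can fail for almost every $e$ even when $g$ is the gradient of a convex function.

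## 1. Introduction

Throughout, $E$ stands for $\mathbb C^n$ or $\mathbb R^n$, regarded as a real euclidean space with inner product $\langle x,y\rangle=\operatorname{re}(x,y)$. The words "null" and "almost every" refer to Lebesgue measure. We fix a closed convex cone $S\subset E$, put

$$S^*=\{y\in E:\langle x,y\rangle\ge0\text{ for all }x\in S\},\qquad \Omega=\operatorname{int}S^*,$$

and assume that $\Omega\ne\emptyset$. Given $e\in\Omega$, we call $\langle e,x\rangle$ the *level* of $x$ and write

$$D_r(e)=\{x\in S:\langle e,x\rangle\le r\},\qquad r\ge0 .$$

Let $g:S\to E$ be continuous. A point $x$ of a convex set $K\subset S$ is a *stationary point* of $(K,g)$ if $\langle g(x),y-x\rangle\ge0$ for all $y\in K$. The stationary points of $(S,g)$ are the solutions of the complementarity problem

$$z\in S,\qquad g(z)\in S^*,\qquad \langle g(z),z\rangle=0, \tag{1.1}$$

and they form a closed set $Z$. Let $T_r(e)$ be the set of stationary points of $(D_r(e),g)$, and let $T(e)=\bigcup_{r\ge0}T_r(e)$. A point of $T(e)$ of level $r$ always belongs to $T_r(e)$. By an *Eaves set* for $e$ we mean a closed connected subset of $T(e)$ which meets $T_r(e)$ for every $r\ge0$.

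The map $g$ is *monotone* if $\langle g(y)-g(x),y-x\rangle\ge0$ on $S\times S$, and *strictly monotone* if equality forces $x=y$. As in [12], it is *pseudomonotone* if

$$\langle g(x),y-x\rangle\ge0\ \Longrightarrow\ \langle g(y),y-x\rangle\ge0 ,$$

and *quasimonotone* if the same conclusion follows from $\langle g(x),y-x\rangle>0$. A quasimonotone map is *strictly quasimonotone* [9] if for all distinct $x,y\in S$ there is a $z$ strictly between them with $\langle g(z),y-x\rangle\ne0$. Monotone maps are pseudomonotone, pseudomonotone maps are quasimonotone, and strictly monotone maps are strictly quasimonotone.

For affine $g$ on the orthant, the method of Lemke [14] traces a polygonal path of stationary points. Eaves [5] used a theorem of Browder [3] to obtain a connected set for every continuous $g$. He observed that it need not be arcwise connected, and asked for conditions which make it arcwise connected and for conditions which make it unique. His existence theorem was developed further by Kojima [13], Saigal [18], and Gowda and Pang [8]. The work closest to ours is that of Nanda and Nanda [16]. They proved that an Eaves set exists for every $e\in\Omega$, and that it is unique and arcwise connected if $g$ is strictly monotone.

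Paths of solutions have also been obtained in other ways. The probability-one homotopies of Chow, Mallet-Paret and Yorke [4] and Watson [19] rest on Sard's theorem and need smooth data. Trajectories such as that of Zhao and Li [20] solve regularized problems. Han and Pang [10] study continuous single-valued selections of solutions of parametric problems. We know of no earlier theorem which gives an arc in $T(e)$ for a general continuous pseudomonotone or quasimonotone map.

The proof in [16] depends on each $T_r(e)$ being a single point. Without strictness this cannot be restored by perturbing $e$. For instance, take the monotone map $g(x)=(x_2-1,-x_1-1)$ on $\mathbb R^2_+$ and any $e$ with $e_2>e_1>0$. The stationary point jumps from one axis to the other at $r=e_2-e_1$, where $T_r(e)$ is a segment.

In this paper we answer both questions of Eaves for quasimonotone maps and almost every $e$. There is then a least Eaves set, and it is a possibly degenerate or unbounded arc (Theorem 3.1). If $g$ is pseudomonotone, then for the same $e$ the whole of $T(e)$ is arcwise connected, and all Eaves sets agree below the lowest level of a solution of (1.1) (Theorem 3.2). For strictly quasimonotone maps there is no exceptional $e$, so these results contain [16, Theorem 3.2]. Theorem 3.3 gives finite $p$-variation of the compact subarcs, for $p>2$ and almost every $e$. Theorems 3.4 and 3.5 show that neither "almost every" nor "$p>2$" can be improved in the plane.

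## 2. Preliminary results

If $e$ ranges over a compact subset of $\Omega$, then $\langle e,x\rangle\ge\gamma\|x\|$ on $S$ for some fixed $\gamma>0$. Thus $D_r(e)$ is compact, $D_0(e)=\{0\}$, and every Eaves set contains $0$. We use the following result of [16, Theorem 3.1]. The real case is included by embedding $\mathbb R^n$ in $\mathbb C^n$.

**PROPOSITION 2.1.** *If $g$ is continuous on $S$, then an Eaves set exists for every $e\in\Omega$.*

Put $P(e)=\{x\in T(e):\langle g(x),x\rangle<0\}$. This set is disjoint from $Z$.

**LEMMA 2.2.** *Let $e\in\Omega$. A point $x\in S$ belongs to $T(e)$ if and only if*

$$\langle g(x),x\rangle\le0\quad\text{and}\quad \langle e,x\rangle g(x)-\langle g(x),x\rangle e\in S^* . \tag{2.1}$$

*Hence $T(e)$ is closed and equals $\{0\}\cup P(e)\cup Z$. A point of $T_r(e)$ of level less than $r$ lies in $Z$.*

Proof. The origin belongs to $T(e)$ and satisfies (2.1). Let $x\in T_r(e)$ with $r>0$, and put $\lambda=-\langle g(x),x\rangle/r$. Testing with $y=0$ gives $\lambda\ge0$. Testing with the points of $S$ of level $r$ gives $g(x)+\lambda e\in S^*$. If $x\neq0$, we may take $r=\langle e,x\rangle$, and (2.1) follows. If instead $\langle e,x\rangle<r$, then

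$$0\le\langle g(x)+\lambda e,x\rangle=\lambda(\langle e,x\rangle-r)$$

forces $\lambda=0$, so that $x\in Z$.

Conversely, let $x\ne0$ satisfy (2.1), and put $\lambda=-\langle g(x),x\rangle/\langle e,x\rangle\ge0$. Then

$$\langle g(x),y-x\rangle\ge\lambda\langle e,x-y\rangle\quad\text{for all }y\in S, \tag{2.2}$$

and so $x\in T(e)$. ∎

Part (a) of the next lemma is a form of the usual passage to Minty's inequality; compare [1]. Part (b) is the weak axiom of revealed preference, with $e$ as the price vector. Its relation to generalized monotonicity is surveyed in [11].

**LEMMA 2.3.** *Let $g$ be quasimonotone and let $e,e'\in\Omega$.*

*(a) If $x\in\overline{P(e)}$ has level $r$, then $\langle g(y),y-x\rangle\ge0$ for all $y\in D_r(e)$.*

*(b) If $x\in P(e)$, $x'\in P(e')$ and $\langle e,x'-x\rangle\le0$, then $\langle e',x'-x\rangle\le0$.*

*(c) If $g$ is strictly quasimonotone, then $\overline{P(e)}$ has at most one point of each level.*

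Proof. (a) We may assume $r>0$. Let $y\in D_r(e)$ and $0<t<1$. If $x\in P(e)$, then

$$\langle g(x),ty-x\rangle=t\langle g(x),y-x\rangle-(1-t)\langle g(x),x\rangle>0 .$$

Hence $\langle g(ty),ty-x\rangle\ge0$, and we let $t\to1$. If $x$ is a limit of points $x_k\in P(e)$, then the level of $x_k$ eventually exceeds that of $ty$. So $\langle g(ty),ty-x_k\rangle\ge0$, and we let $k\to\infty$ and then $t\to1$.

(b) By (a), $\langle g(x'),x-x'\rangle\le0$. Now apply (2.2) to $x'$ and $e'$, for which $\lambda>0$.

(c) Suppose $x\ne x'$ are two such points of the same level. For each $z$ strictly between them, (a) gives $\langle g(z),z-x\rangle\ge0$ and $\langle g(z),z-x'\rangle\ge0$. Thus $\langle g(z),x'-x\rangle=0$ for all these $z$, a contradiction. ∎

In Lemmas 2.4 to 2.6 the map $g$ is quasimonotone. The main step is to let $e$ move along a line. This amounts to a problem with two commodities, a case in which the weak axiom is known to be particularly strong [17].

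**LEMMA 2.4.** *Let $v\in E\setminus\{0\}$ and $a<b$, and put $c=(a+b)/2$, $\delta=(b-a)/2$. There is a Borel function $\Psi:E\times\mathbb R\to[-\infty,\infty]$ with the following properties.*

*(a) Each $\Psi(e,\cdot)$ is either an infinite constant or Lipschitz with constant $1/\delta$.*

*(b) $\Psi(e+\theta v,r)=\Psi(e,r-c\theta)-\theta$ for all real $\theta$.*

*(c) If $e\in\Omega$ and $x\in\overline{P(e)}$ has level $r$, then*

$$\langle v,x\rangle<a\ \Rightarrow\ \Psi(e,r)\le0,\qquad \langle v,x\rangle>b\ \Rightarrow\ \Psi(e,r)\ge0 . \tag{2.3}$$

Proof. Define

$$\Psi(e,r)=\inf\left\{t+\delta^{-1}\bigl|\langle e+tv,x'\rangle-r-ct\bigr|\right\},$$

the infimum being over all $(t,x')$ with $e+tv\in\Omega$, $x'\in P(e+tv)$ and $\langle v,x'\rangle<a$. Property (a) is immediate, and (b) follows by translating $t$. By (2.1), the set $\{(e,x):e\in\Omega,\ x\in P(e)\}$ is locally closed. Each set $\{\Psi<\alpha\}$ is therefore a projection of a $\sigma$-compact set, and $\Psi$ is Borel.

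By (a), it suffices to prove (2.3) for $x\in P(e)$. For the first implication take $(t,x')=(0,x)$. Suppose the second fails. Then some admissible $(t,x')$, with $e'=e+tv$ and $r'=\langle e',x'\rangle$, satisfies $|r'-r-ct|<-\delta t$. Thus $t<0$ and $tb<r'-r<ta$. It follows that

$$\langle e,x'-x\rangle=r'-r-t\langle v,x'\rangle<t\,(a-\langle v,x'\rangle)<0,$$

$$\langle e',x'-x\rangle=r'-r-t\langle v,x\rangle>t\,(b-\langle v,x\rangle)>0 .$$

This contradicts Lemma 2.3(b). ∎

Fix a real orthonormal basis of $E$. Call a triple $(v,a,b)$ as above *rational* if $a$, $b$ and the coordinates of $v$ are rational. When $e$ is given, we call $\psi=\Psi(e,\cdot)$ the function of the triple.

**DEFINITION.** A vector $e\in\Omega$ is *regular* if the following conditions hold.

(R1) The function of each rational triple has a nonzero derivative at each of its zeros.

(R2) If $\psi_1,\psi_2$ are the functions of rational triples $(v,a_1,b_1)$, $(v,a_2,b_2)$ with $b_1<a_2$, then they have no common zero $r$ with $\psi_1'(r)<0<\psi_2'(r)$.

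We need two facts from [7, §§2.2, 3.2]. Projections of Borel sets are Lebesgue measurable. Also, if $\phi:\mathbb R\to\mathbb R$ is Lipschitz and $A$ is measurable, then

$$\int_{\mathbb R}\#\{m\in A:\phi(m)=\theta\}\,d\theta=\int_A|\phi'(m)|\,dm . \tag{2.4}$$

**LEMMA 2.5.** *Almost every $e\in\Omega$ is regular.*

Proof. It suffices to treat one triple, or one pair of triples. The pairs $(e,r)$ violating the condition form a Borel set, since derivatives in $r$ can be computed with rational increments. So the set of offending $e$ is measurable. By Fubini's theorem we need only show that it is null on each line $\{e+\theta v:\theta\in\mathbb R\}$.

For (R1), put $\phi=\Psi(e,\cdot)$. If $\phi$ is infinite, no zeros occur anywhere on the line. Otherwise, by Lemma 2.4(b), every offending $\theta$ lies in $\phi(A)$, where $A$ is the set on which $\phi'$ vanishes or does not exist. By (2.4), $\phi(A)$ is null.

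For (R2), put $\phi_i=\Psi_i(e,\cdot)$; we may assume both are finite. An offending pair $(\theta,r)$ is a zero of the map

$$(\theta,r)\mapsto\bigl(\phi_1(r-c_1\theta)-\theta,\ \phi_2(r-c_2\theta)-\theta\bigr).$$

This map is differentiable there, with Jacobian determinant

$$(c_2-c_1)\phi_1'\phi_2'+\phi_1'-\phi_2'<0 .$$

Such a zero is isolated. Hence there are only countably many offending pairs. ∎

**LEMMA 2.6.** *Let $e$ be regular, and let $K$ be a closed connected subset of $\overline{P(e)}$ containing $0$. There is a homeomorphism $h$ of $K$ onto a closed subinterval of $[0,\infty)$ such that $h(0)=0$ and the level is a nondecreasing function of $h$. Each nonempty set $K_r=\{x\in K:\langle e,x\rangle=r\}$ is a point or a segment.*

Proof. The levels attained on $K$ form a closed interval $I$ with least element $0$. Put $x^-(0)=x^+(0)=0$.

*Step 1: one-sided limits exist.* Let $0<r\in I$. As $x\in K$ has level tending to $r$ from below, $x$ has a cluster point in $K_r$. Suppose there are two, $p$ and $q$. Choose a rational triple with $\langle v,p\rangle<a<b<\langle v,q\rangle$. By (2.3), its function takes a nonpositive and a nonnegative value in every interval $(r-\varepsilon,r)$. It is therefore finite, and $r$ is a non-isolated zero, contrary to (R1). So there is a limit $x^-(r)\in K_r$. In the same way there is a limit $x^+(r)\in K_r$ from above whenever $r<\sup I$.

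*Step 2: $K_r$ lies on a half-line issuing from $x^-(r)$.* Otherwise $r>0$, and there are $p,q\in K_r$ and rational triples with

$$\langle v,p\rangle<a_1<b_1<\langle v,x^-(r)\rangle<a_2<b_2<\langle v,q\rangle .$$

Applying (2.3) to $p$ and $q$ gives $\psi_1(r)=\psi_2(r)=0$. For $s$ slightly less than $r$, the nonempty set $K_s$ is close to $x^-(r)$, so $\psi_1(s)\ge0\ge\psi_2(s)$. By (R1), $\psi_1'(r)<0<\psi_2'(r)$, contrary to (R2).

If $I$ has a greatest element $r$, let $x^+(r)$ be the point of $K_r$ farthest from $x^-(r)$.

*Step 3: $K_r\subset[x^-(r),x^+(r)]$ for all $r\in I$.* By Step 2, only the case $0<r<\sup I$ remains. If $p\in K_r$ lies outside the segment, choose a rational triple with

$$\max\{\langle v,x^-(r)\rangle,\langle v,x^+(r)\rangle\}<a<b<\langle v,p\rangle .$$

By (2.3), its function vanishes at $r$ and is nonpositive near $r$ on both sides. This contradicts (R1).

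*Step 4: construction of $h$.* By Step 1, the levels $s$ with $\|x^+(s)-x^-(s)\|\ge\varepsilon$ have no accumulation point, for any $\varepsilon>0$. Hence $J=\{s\in I:x^-(s)\ne x^+(s)\}$ is countable. Choose weights $w_s>0$, $s\in J$, with finite sum, and put $w_s=0$ otherwise. For $x=(1-t)x^-(r)+tx^+(r)\in K_r$, $0\le t\le1$, set

$$h(x)=r+\sum_{s<r}w_s+t\,w_r .$$

Then $h$ is injective, and a higher level gives a greater value of $h$.

Suppose $x_k\to x\in K_r$. If all the $x_k$ have level less than $r$, then $x=x^-(r)$ and $h(x_k)\to r+\sum_{s<r}w_s=h(x)$. If all have level greater than $r$, then $x=x^+(r)$ and $h(x_k)\to r+\sum_{s\le r}w_s=h(x)$. Since $h$ is continuous on $K_r$, it is continuous on $K$. It is proper because $h(x)\ge\langle e,x\rangle$. Thus $h$ is a homeomorphism onto a closed connected subset of $[0,\infty)$.

Finally, $K_r$ is the inverse image of an interval. It is therefore connected, and equals $[x^-(r),x^+(r)]$. ∎

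The last two lemmas are needed only for the examples. Say that a function $F$ *oscillates about* $\theta$ if some bounded part of $(0,\infty)$ contains infinitely many disjoint closed intervals at whose two ends $F-\theta$ has strictly opposite signs.

**LEMMA 2.7.** *For any $N_0\subset\mathbb R$ there is a continuous $F:\mathbb R\to\mathbb R$ which vanishes on $(-\infty,0]$ and oscillates about every point of $N_0$. If $N_0$ is null, $F$ can be taken Lipschitz with constant $1/2$.*

Proof. Fix an integer $j\ge1$. Choose intervals $(a_k,b_k)\subset(-j,j)$, with distinct left ends and with lengths tending to $0$, which cover each point of $N_0\cap(-j,j)$ infinitely often. If $N_0$ is null, make the lengths summable and put $\tau_k=2(b_k-a_k)$. Otherwise put $\tau_k=2^{-k}$.

Travel from $-j$ to $j$ at unit speed, pausing at each $a_k$ for time $\tau_k$. This defines a nondecreasing Lipschitz function on a compact interval, equal to $a_k$ on a closed interval $J_k$ of length $\tau_k$. The $J_k$ are disjoint. Add on each $J_k$ the symmetric tent of height $b_k-a_k$. The result is continuous, is Lipschitz in the null case, and maps $J_k$ onto $[a_k,b_k]$.

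In the null case, rescale time so that the Lipschitz constant is at most $1/2$. Now place the functions obtained for $j=1,2,\dots$ one after another on $(0,\infty)$, joining them to the origin and to each other by affine pieces of slope $-1/2$. ∎

The *$p$-variation* of a sequence or an arc is the supremum of $\sum_i\|x_i-x_{i-1}\|^p$ over all finite selections of its points, taken in order. Below, a piecewise affine function is continuous and has finitely many pieces on each bounded interval.

**LEMMA 2.8.** *There are convex piecewise affine functions $U_k$ on $\mathbb R$ with*

$$1+y^2/2\le U_1(y)\le U_2(y)\le\dots\le2+y^2/2$$

*such that, for all but countably many $\theta$, the maximizers $y_k(\theta)$ of $\theta y-U_k(y)$ are unique and form a sequence of infinite $2$-variation.*

Proof. By a *chain* we mean a finite nondecreasing sequence $(u_i)$ of convex piecewise affine functions, either on $[0,1]$, or on $\mathbb R$ with $u_i-y^2/2$ bounded. Outside a discrete set of $\theta$, the function $\theta y-u_i(y)$ has a unique maximizer $y_i(\theta)$. Let $V(\theta)$ be the $2$-variation of $(y_i(\theta))_i$. This is a step function. When chains are concatenated, the new $V$ is at least the sum of the old ones.

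*Step 1.* We show that $\int V$ is unbounded over chains on $[0,1]$ which run from the constant $0$ to the constant $1$. Let $(u_i)$ be such a chain, with $\int V=M$ and with slopes in $[-L,L]$. Then $V$ vanishes outside $[-L,L]$. Take $0<\varepsilon<1$ and an integer $q>L/\varepsilon^2$, and put $\eta=(1-\varepsilon)/q$.

For an integer $j$ with $\varepsilon q\le j<q$, put $t=1-j/q$. Let $w_i$ be the continuous function which is zero on $[0,t-1/q]$, affine on $[t-1/q,t]$, and given on $[t,1]$ by

$$w_i(y)=y-t+\eta\,u_i\!\left(\frac{y-t}{1-t}\right).$$

Its middle slope lies in $[0,1-\varepsilon]$, and its slopes on $[t,1]$ differ from $1$ by at most $\eta L/(1-t)<\varepsilon$. So $(w_i)$ is a chain lying between $(y-t)_+$ and $(y-t+1/q)_+$. For $|\theta-1|<\varepsilon$ its maximizers are

$$t+(1-t)\,y_i\bigl((\theta-1)(1-t)/\eta\bigr).$$

The integral of its $V$ over this range is therefore $(1-t)\eta M$.

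Concatenate these chains in order of increasing $j$, with the function $0$ placed first and the function $y$ last. For $0<\theta<1-\varepsilon$ the first and last maximizers are $1$ and $0$. The resulting chain $(\tilde w_k)$ thus has

$$\int V\ge(1-\varepsilon)\Bigl(1+M\sum_{\varepsilon q\le j<q}j/q^2\Bigr),$$

which exceeds $(M+1)/2$ if $\varepsilon$ is small and $q$ is large. The functions $y+\tilde w_k(1-y)$ form a chain from $y$ to $1$ with the same integral. Together the two give a chain from $0$ to $1$ with $\int V\ge M+1$, and the assertion follows by iteration.

We may also require that all slopes lie in $[-1/4,1/4]$. Indeed, concatenating the chains $((l+u_i)/q)_i$ for $0\le l<q$ divides the slopes by $q$ and does not decrease $\int V$.

*Step 2.* Given $\varepsilon>0$, we construct a chain on $\mathbb R$ between $y^2/2$ and $y^2/2+\varepsilon$ with $V\ge1$ outside a countable set. Take $(u_i)$ from Step 1, with slopes in $[-1/4,1/4]$ and $\int V\ge5/\varepsilon$. Let $\Pi$ be the piecewise affine interpolant of $y^2/2$ at the integers, and let $\zeta(y)$ be the distance from $y$ to the even integers.

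On $[j,j+1]$ the slopes of $H_i=\Pi+u_i\circ\zeta$ are within $1/4$ of $j+1/2$, so $(H_i)$ is a chain. The functions $B_i=H_i-y^2/2$ have period $2$ and values in $[0,2]$. Let $\hat y_i$ be the maximizers of this chain and $W$ their $2$-variation. Then $W$ is a step function of period $2$, and $W(\theta)=V(\theta-1/2)$ on $(0,1)$. Hence $\int_0^2W\ge5/\varepsilon$.

For a positive integer $q$ put $\kappa=\sqrt{\varepsilon/(2q)}$ and $s_l=2l/q$. Consider the functions

$$y^2/2+\kappa^2\bigl(2l+B_i(y/\kappa-s_l)\bigr),\qquad 0\le l<q,$$

ordered first by $l$ and then by $i$. Each differs from $\kappa^2H_i(y/\kappa-s_l)$ by an affine function. They form a chain between $y^2/2$ and $y^2/2+\varepsilon$, with maximizers $\kappa\bigl(s_l+\hat y_i(\theta/\kappa-s_l)\bigr)$. Its $V$ is at least

$$\frac{\varepsilon}{2q}\sum_{l=0}^{q-1}W(\theta/\kappa-s_l).$$

As $q\to\infty$, these Riemann sums converge uniformly in $\theta$ to $(\varepsilon/4)\int_0^2W\ge5/4$. So any large $q$ will do.

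*Step 3.* For $j=1,2,\dots$ apply Step 2 with $\varepsilon=2^{-j}$, add the constant $2-2^{1-j}$, and concatenate the resulting chains. ∎

## 3. The main theorems

We can now prove the principal result.

**THEOREM 3.1.** *Let $g$ be continuous and quasimonotone on $S$. There is a null set $N\subset\Omega$, empty if $g$ is strictly quasimonotone, such that every $e\in\Omega\setminus N$ has an Eaves set $\Gamma(e)$ with the following properties.*

*(i) $\Gamma(e)$ is contained in every Eaves set for $e$.*

*(ii) If $0\in Z$, then $\Gamma(e)=\{0\}$. Otherwise, either $\Gamma(e)$ is a compact simple arc which starts at $0$ and meets $Z$ exactly in its other end, or $\Gamma(e)$ is an unbounded set homeomorphic to $[0,\infty)$ which starts at $0$ and does not meet $Z$.*

*(iii) The level is nondecreasing along $\Gamma(e)$, and the points of $\Gamma(e)$ of any attained level form a point or a segment.*

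Proof. If $0\in Z$, then $\{0\}$ is an Eaves set and there is nothing more to prove. Assume $0\notin Z$. Let $N$ be empty if $g$ is strictly quasimonotone. Otherwise let $N$ be the set of vectors which are not regular; this is null by Lemma 2.5. Fix $e\in\Omega\setminus N$, and let $C$ be the component of $0$ in

$$X=T(e)\setminus Z=\{0\}\cup P(e).$$

Put $\Gamma(e)=\overline C$. Since $T(e)$ is closed and $C$ is closed in $X$, we have $\Gamma(e)\subset T(e)$ and $C=\Gamma(e)\setminus Z$.

Let $T$ be any Eaves set; one exists by Proposition 2.1. Let $C_T\subset C$ be the component of $0$ in $T\setminus Z$. We claim that $C_T$ is not compact. In a locally compact Hausdorff space, a compact component has a compact open neighbourhood. Such a neighbourhood of $C_T$ in $T\setminus Z$ would be open and closed in $T$, so $T$ would be compact and disjoint from $Z$. But if $r$ exceeds all levels on $T$, then the nonempty set $T\cap T_r(e)$ lies in $Z$ by Lemma 2.2. This proves the claim.

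In particular $C\ne\{0\}$, so $0$ is not isolated in $C$, and $\Gamma(e)\subset\overline{P(e)}$. If $e$ is regular, Lemma 2.6 gives a homeomorphism $h$ of $\Gamma(e)$ onto a closed subinterval of $[0,\infty)$, with $h(0)=0$. If $g$ is strictly quasimonotone, the level itself is such a homeomorphism, since it is continuous, proper and, by Lemma 2.3(c), injective. In both cases (iii) holds.

The set $h(C_T)$ is a noncompact interval containing $0$, so it equals $[0,\beta)$ with $0<\beta\le\infty$. Now $C_T$ is closed in $T\cap X$, hence in $X$, hence in $C$. Therefore $\beta\notin h(C)$. As $h(C)$ is an interval, $C_T=C$. Since $T$ is closed, it contains $\Gamma(e)$, which proves (i).

If $\beta=\infty$, then $\Gamma(e)=C$ is closed and noncompact, hence unbounded, and it misses $Z$. If $\beta<\infty$, then $h(\Gamma(e))=[0,\beta]$, and $h^{-1}(\beta)$ is the only point of $\Gamma(e)$ in $Z$. This proves (ii).

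Finally, $\Gamma(e)$ meets $T_r(e)$ for each level $r$ that it attains. In the unbounded case it attains every level. In the compact case it attains all levels up to that of its end point, and the end point lies in $T_r(e)$ for every greater $r$. So $\Gamma(e)$ is an Eaves set. ∎

Uniqueness in the literal sense cannot hold in this generality: for $g=0$, every closed connected subset of $S$ containing $0$ is an Eaves set. For pseudomonotone maps, however, Eaves sets can differ only from the level of a solution onwards.

**THEOREM 3.2.** *Let $g$ be continuous and pseudomonotone on $S$, and let $e\in\Omega\setminus N$. Then $T(e)$ is arcwise connected. All Eaves sets for $e$ coincide with $\Gamma(e)$ at levels less than $\rho=\inf\{\langle e,z\rangle:z\in Z\}$. If $Z=\emptyset$, or if $g$ is strictly monotone, then $\Gamma(e)$ is the only Eaves set.*

Proof. We have Minty's description

$$T_r(e)=\{x\in D_r(e):\langle g(y),y-x\rangle\ge0\text{ for all }y\in D_r(e)\}.$$

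One inclusion is pseudomonotonicity. The other follows on replacing $y$ by $x+t(y-x)$ and letting $t\downarrow0$. Thus each $T_r(e)$ is convex. Since each meets $\Gamma(e)$, their union is arcwise connected.

If $r<\rho$, then $0\notin Z$, and $T_r(e)$ is a connected subset of $T(e)\setminus Z$ which meets the component $\Gamma(e)\setminus Z$. So $T_r(e)\subset\Gamma(e)$. As every Eaves set lies between $\Gamma(e)$ and $T(e)$, this proves the second assertion, and also the case $Z=\emptyset$. If $g$ is strictly monotone, each $T_r(e)$ is a single point, so again $T(e)=\Gamma(e)$. ∎

We next estimate the roughness of the arc. Counting crossings of intervals is an idea from martingale theory, where the same range $p>2$ appears in the theorem of Lépingle [15]. The results of Ewald, Larman and Rogers [6] are an earlier instance of regularity in almost every direction obtained from convexity alone.

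**THEOREM 3.3.** *Let $g$ be continuous and quasimonotone on $S$. For almost every $e\in\Omega$, the set $\Gamma(e)\cap D_R(e)$ has finite $p$-variation for all $R>0$ and all $p>2$.*

Proof. Assume $0\notin Z$. Fix an integer $R$, a rational $p>2$, a closed ball $\Omega_0\subset\Omega$ and a vector $v$ of the chosen basis. It suffices to show that, for almost every $e\in\Omega_0$, the coordinate $\langle v,\cdot\rangle$ has finite $p$-variation along $\Gamma(e)\cap D_R(e)$.

Choose a positive integer $B$ with $\|x\|\le B$ whenever $e\in\Omega_0$ and $x\in D_R(e)$. For $k\ge0$, consider the $2^{k+1}B$ triples $(v,a,b)$ in which $[a,b]\subset[-B,B]$ is a dyadic interval of length $2^{-k}$. Let $n_k(e)$ be the sum, over these triples, of the number of zeros of $\Psi(e,\cdot)$ in $[0,R]$. The condition that a given function have at least $j$ zeros there defines a projection of a Borel set, so $n_k$ is measurable.

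Let $e$ and $e+\theta v$ lie in $\Omega_0$. By Lemma 2.4(b), a zero $r\in[0,R]$ of $\Psi(e+\theta v,\cdot)$ gives a solution $m=r-c\theta$ of $\Psi(e,m)=\theta$. All these $m$ lie in a fixed interval of length $A=R+2B\operatorname{diam}\Omega_0$. When finite, $\Psi(e,\cdot)$ is Lipschitz with constant $2^{k+1}$. By (2.4), the integral of $n_k$ over any chord of $\Omega_0$ parallel to $v$ is at most $4^{k+1}AB$. Hence $\int_{\Omega_0}n_k=O(4^k)$, and

$$\sum_{k\ge0}2^{-kp}n_k(e)<\infty\quad\text{for almost every }e\in\Omega_0 . \tag{3.1}$$

Let $e$ be regular and satisfy (3.1). Take points $x_0,\dots,x_m$ in order on $\Gamma(e)\cap D_R(e)$, with levels $r_0\le\dots\le r_m$, and put $\Delta_i=|\langle v,x_i-x_{i-1}\rangle|$. If $\Delta_i>2^{1-k}$, then one of our intervals $[a,b]$ of length $2^{-k}$ lies strictly between $\langle v,x_{i-1}\rangle$ and $\langle v,x_i\rangle$. By (2.3), its function has a zero $r\in[r_{i-1},r_i]$.

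A given interval and a given zero arise in this way from at most three indices $i$. At most two of these have $r_{i-1}<r_i$. At most one has $r_{i-1}=r_i=r$, because the points of level $r$ lie in order on a segment. So at most $3n_k(e)$ indices satisfy $\Delta_i>2^{1-k}$, and

$$\sum_i\Delta_i^p\le3(2B)^pn_0(e)+3\sum_{k\ge1}2^{(2-k)p}n_k(e).$$

The right side is finite and does not depend on the points chosen. ∎

We turn to the examples. Eaves sets depend only on the direction of $e$. The next theorem therefore shows that, in the plane, no condition of smallness stronger than nullity can be imposed on the exceptional directions.

**THEOREM 3.4.** *Let $S=\mathbb R^2_+$.*

*(a) For every null set $N_0\subset\mathbb R$ there is a continuous pseudomonotone $g$ such that no $e\in\Omega$ with $\log(e_1/e_2)\in N_0$ has an arcwise connected Eaves set.*

*(b) There is a continuous $g$ such that no $e\in\Omega$ has an arcwise connected Eaves set.*

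Proof. Take $F$ from Lemma 2.7, with $N_0=\mathbb R$ in case (b). For $x\in S\setminus\{0\}$ define $s(x)$ as follows. In case (b), put $s(x)=\log(x_1+x_2)$. In case (a), let $s(x)$ be the root of

$$x_1\exp(-s)+x_2\exp(-s-F(s))=1;$$

the left side decreases strictly from $\infty$ to $0$. In both cases $s$ is continuous, tends to $\infty$ with $\|x\|$, and equals $\log(x_1+x_2)$ when $x_1+x_2\le1$. Put $s(0)=-\infty$, $F(-\infty)=0$, and

$$g(x)=-\bigl(1,\ \exp(-F(s(x)))\bigr).$$

Then $g$ is continuous and $Z=\emptyset$. By Lemma 2.2, every Eaves set is unbounded.

In case (a), for $x\ne y$ the number $\langle g(x),y-x\rangle$ has the sign of $s(x)-s(y)$. Interchanging $x$ and $y$ shows that $\langle g(y),y-x\rangle$ has the same sign. So $g$ is pseudomonotone.

Let $e=(1,\exp(-\theta))$ with $\theta\in N_0$. Comparing the vertices of the triangle $D_r(e)$, we see that a point $x\in T(e)$ has $x_2=0$ if $F(s(x))>\theta$, and $x_1=0$ if $F(s(x))<\theta$. Let $[\sigma_k,\sigma_k']$ be disjoint intervals witnessing the oscillation of $F$ about $\theta$.

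An arcwise connected Eaves set would contain a path $\xi:[0,1]\to T(e)$ from $0$ to a point where $s>\sup_k\sigma_k'$. Let $t_k$ and $t_k'$ be the first times at which $s\circ\xi$ equals $\sigma_k$ and $\sigma_k'$. The intervals $[t_k,t_k']$ are disjoint, so their lengths tend to $0$. But $\xi(t_k)$ and $\xi(t_k')$ lie on different axes and have norm greater than $1$. This contradicts the uniform continuity of $\xi$. ∎

Finally we show that the exponent in Theorem 3.3 is exact. Building a convex function from a prescribed sequence of nested convex sets is the approach of Bolte and Pauwels [2], who obtained Tikhonov paths of infinite length in this way. Here a sum of squared distances is enough.

**THEOREM 3.5.** *Let $S=\{(y,w)\in\mathbb R^2:w\ge|y|\}$. There is a convex function $f$ on $\mathbb R^2$ with Lipschitz gradient such that, for $g=\nabla f$ and almost every $e\in\Omega$, the set $\Gamma(e)$ is a compact arc of infinite $2$-variation.*

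Proof. It suffices to consider $e=(-\theta,1)$ with $|\theta|<1$. Take $U_k$ and $y_k(\theta)$ from Lemma 2.8. Let $A_k$ be the epigraph of $U_k$, and let $d_k$ be the distance to $A_k$. The $A_k$ are decreasing closed convex subsets of $S\setminus\{0\}$, and all contain $(0,2)$.

The slopes of $U_k$ form a locally finite set. Choose $\sigma_k>0$ so that the points of $(-1,1)$ within $\sigma_k$ of this set have measure less than $2^{-k}$. Put

$$\beta_k=\frac{2^{-k}}{1+2/\sigma_k},\qquad \varepsilon_1=1,\qquad \varepsilon_{k+1}=\tfrac12\beta_k^2\varepsilon_k,\qquad f=\sum_k\varepsilon_kd_k^2 .$$

Then $\sum_{j>k}\varepsilon_j\le\beta_k^2\varepsilon_k$. Each $d_k^2$ is convex, has a gradient with Lipschitz constant $2$, and vanishes together with its gradient at $(0,2)$. So $f$ is convex with Lipschitz gradient, and $g$ is monotone.

Stationary points of $g$ on a convex set are the minimizers of $f$ on it. Hence $Z=\bigcap_kA_k$, and $T_r(e)\subset Z$ for $r\ge2$. By Theorem 3.1, $\Gamma(e)$ is a compact arc ending in $Z$ for almost every $\theta$. Fix such a $\theta$ for which the conclusion of Lemma 2.8 holds. By the Borel–Cantelli lemma we may also assume that, for all large $k$, $\theta$ is at distance at least $\sigma_k$ from the slopes of $U_k$.

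The least level $r_k$ on $A_k$ is attained at $x_k=(y_k,U_k(y_k))$, where $y_k=y_k(\theta)$. For large $k$,

$$\langle e,x'\rangle\ge r_k+\sigma_k|y'-y_k|\quad\text{for all }x'=(y',w')\in A_k . \tag{3.2}$$

Since $\Gamma(e)$ ends in $A_k$, it has a first point $p_k$ of level $r_k$. The $r_k$ are nondecreasing, so the $p_k$ lie in order on $\Gamma(e)$. The point $p_k$ minimizes $f$ on $D_{r_k}(e)$, which contains $x_k$. Also $d_j(x_k)=0$ for $j\le k$, and $d_j(x_k)\le1$ for $j>k$. Therefore

$$\varepsilon_kd_k(p_k)^2\le f(p_k)\le f(x_k)\le\sum_{j>k}\varepsilon_j\le\beta_k^2\varepsilon_k .$$

So $p_k$ is within $\beta_k$ of a point of $A_k$, and that point has level at most $r_k+2\beta_k$. By (3.2), for large $k$ the first coordinate of $p_k$ differs from $y_k$ by at most $\beta_k(1+2/\sigma_k)=2^{-k}$.

These differences are summable, and so form a sequence of finite $2$-variation. Since $(y_k)$ has infinite $2$-variation, Minkowski's inequality shows that $(p_k)$ has too, and hence so has $\Gamma(e)$. ∎
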